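\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\Lin}{\mathscr{L}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\Rea}{\mathsf{R}}
\newcommand{\Ad}{\mathsf{Ad}}
\newcommand{\SU}{\mathrm{SU}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ipp}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

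\title{Short Proofs of the Matrix MacWilliams Constraints\\
and the Sharp $(2,2)$ Bound for Intrinsic Quantum Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the two principal results in the enumerator
theory of Kubischta and Teixeira for codes in a finite-dimensional unitary
representation $V$ of a group. The first is their semidefinite feasibility
theorem. Its matrix MacWilliams identity comes from exchanging two tensor
indices, and its inequalities come from one inclusion of subspaces. The second
is the sharp bound $K\le5$ on the dimension of a code that detects the adjoint
sector of the $\SU(3)$ representation $V=(2,2)$. The original proof uses a dual
certificate for a $33\times33$ transform. We model $V$ by polynomials and derive
the bound from Euler's identity, with no enumerators. The same argument gives
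$K\le\frac1q\dim H_{p-1,r}$ for adjoint-detecting codes in the $\SU(q)$
representation $H_{p,r}$ of harmonic polynomials of bidegree $(p,r)$, provided
$p\ge2$. Two optional appendices give simple codewords and a closed-form dual
certificate for $(2,2)$. Every calculation can be checked by hand.
\end{abstract}

\section{Introduction}

\subsection{Overview}

How large can a code be if it must detect a given set of errors? Delsarte's
answer for classical codes \cite{Delsarte} is to relax the question to a linear
program, whose constraints are positivity and the MacWilliams identities
\cite{MacWilliams}. Shor and Laflamme \cite{SL} and Rains \cite{RainsWE} carried
the method over to quantum codes.

Kubischta and Teixeira \cite{KT} recently extended it to \emph{intrinsic quantum
codes} \cite{KTintrinsic}. The ambient space is a finite-dimensional unitary
representation $V$ of a group $G$, a code is a nonzero subspace
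$\Code\subseteq V$, and the error sectors are the isotypic components $W_\xi$ of
the operator space $\Lin(V)$ under conjugation. They prove two main results.
\begin{enumerate}
\item Every code has matrix-valued enumerators that obey a MacWilliams identity
and solve an explicit semidefinite system
\cite[Propositions 1--2, Theorems 1--2]{KT}.
\item For $G=\SU(3)$ and the $27$-dimensional irreducible representation
$V=(2,2)$, a code detecting the adjoint sector has dimension at most $5$, and a
constituent of the subgroup $3.A_6$ attains this value
\cite[Proposition 3]{KT}.
\end{enumerate}
We reprove both in full, as Theorem~\ref{thm:sdp} (with
Proposition~\ref{prop:mw}) and Theorem~\ref{thm:five}. No result of \cite{KT} is
used.

\subsection{Main contribution: two shorter arguments}

The proof of the first result in \cite{KT} constructs two bases of the
intertwiner algebra and establishes orthogonality for each. It then treats block
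positivity, the Loewner inequality and its equality case by separate trace
calculations. We postpone the passage to blocks. If $P$ is the code projector
and $K=\dim\Code$, the two enumerators are, up to a factor $K$, partial traces
of the orthogonal projectors onto
\[
  \CC P\subseteq P\,\Lin(V)\,P .
\]
This inclusion gives all the inequalities and the equality case at once. The
MacWilliams transform is the restriction to the intertwiner algebra of a
permutation of matrix entries. Its unitarity therefore needs no calculation,
and it is visibly an involution.

The larger saving is in the second result. The proof in \cite{KT} uses the first
result, the decomposition of the $729$-dimensional space $\Lin(V)$, a computed
$33\times33$ transform, and eight positive definite dual blocks. None of these
is needed here. When $V$ is written as a space of polynomials, error detection
makes $3K$ first derivatives of the codewords pairwise orthogonal in a space of
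dimension $15$. If none of them is zero, then $3K\le15$. Differentiating once
more gives the same bound without that assumption
(Theorem~\ref{thm:bound}).

\subsection{Relation to prior work}

The matrix enumerators, the transform, and the statements of
Theorems~\ref{thm:sdp} and~\ref{thm:five} are due to \cite{KT}, which contains
the only earlier proofs known to us. The multiplicity-free theory is due to
Bumgardner \cite{Bumgardner} and Okada \cite{Okada}. Our proof of
Theorem~\ref{thm:sdp} is a more economical arrangement of standard tools.
Reading both enumerators as contractions of $P\otimes P$ goes back to Rains
\cite{RainsWE,RainsInv}. The index exchange is the realignment map
\cite{ChenWu}, whose role as a kind of Fourier transform is familiar; see, for
example, \cite[Section 2.2]{SN}. Lemma~\ref{lem:nested} is the geometric form of
the usual Cauchy--Schwarz step.

Counting orthogonal error images is the principle of the quantum Hamming bound.
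The closest uses of it that we know concern permutation-invariant codes. They
are the decoupling and rank argument of \cite[Section IX]{KTmin} for at most
three qudits, and the rank count for nondegenerate codes in \cite{PIlength}.
Theorem~\ref{thm:bound} compares largest eigenvalues instead of ranks, which
lets it cover degenerate codes, and it applies to mixed tensors. Its use of two
tensor factors is in the spirit of the quantum Singleton bound
\cite{KL,RainsNB}. For symmetric powers, Okada already obtained closed-form
distance-$2$ bounds by linear programming \cite[Section 3.5]{Okada}, and we
claim no novelty in that case. The $3.A_6$ code and the character method used to
verify it come from \cite{KTintrinsic,KTchar}.

\section{Quadratic Enumerators without Symmetry}
\label{sec:general}

Let $V$ be a Hilbert space of finite dimension $N$. Operators carry the inner
product $\ip{X,Y}=\Tr(X^\dagger Y)$. Superoperators, meaning linear maps on
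$\Lin(V)$, carry the inner product $\ipp{\sS,\sT}=\Tr(\sS^\dagger\sT)$. A code
with orthogonal projector $P$ \emph{detects} $E\in\Lin(V)$ if $PEP\in\CC P$. It
detects a set of operators if it detects each of them.

\subsection{Realignment}

Write $\kb XY$ for the superoperator $Z\mapsto\ip{Y,Z}X$. Define a linear map
$\Rea$ on superoperators by
\begin{equation}\label{eq:R}
  \Rea\bigl(\kb XY\bigr):=\bigl(Z\mapsto XZY^\dagger\bigr).
\end{equation}
This is well defined because the right side is linear in $X$ and
conjugate-linear in $Y$.

\begin{lemma}\label{lem:R}
The map $\Rea$ is unitary and self-adjoint. For each unitary $u$ on $V$, it
commutes with conjugation by the superoperator $Z\mapsto uZu^\dagger$.
\end{lemma}

\begin{proof}
For matrix units we have $e_{ab}Ze_{cd}^\dagger=Z_{bd}\,e_{ac}$, so
\[
  \Rea\bigl(\kb{e_{ab}}{e_{cd}}\bigr)=\kb{e_{ac}}{e_{bd}} .
\]
Thus $\Rea$ permutes an orthonormal basis and squares to the identity. The
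stated conjugation replaces $X,Y$ by $uXu^\dagger,uYu^\dagger$, both in $\kb XY$
and in $Z\mapsto XZY^\dagger$.
\end{proof}

\subsection{Two nested projectors}

For $X\in\Lin(V)$ put $\sA_X:=\kb XX$ and $\sB_X:=\Rea\sA_X$, so that
$\sB_X(Z)=XZX^\dagger$. Their traces are
\begin{equation}\label{eq:traces}
  \Tr\sA_X=\Tr(X^\dagger X),\qquad
  \Tr\sB_X=\sum_{a,b}X_{aa}\overline{X_{bb}}=|\Tr X|^2 .
\end{equation}

\begin{lemma}\label{lem:nested}
Let $P$ be the projector of a $K$-dimensional code. Then $\sA_P/K$, $\sB_P$ and
$\sQ:=\sB_P-\sA_P/K$ are orthogonal projectors. The code detects $E$ if and only
if $\sQ(E)=0$.
\end{lemma}

\begin{proof}
Since $\ip{P,P}=K$, the map $\sA_P/K$ is the orthogonal projector onto $\CC P$.
The map $\sB_P(Z)=PZP$ is a self-adjoint idempotent whose range contains $P$.
Hence the difference is an orthogonal projector. Finally,
$\sQ(E)=PEP-K^{-1}\Tr(PEP)P$ vanishes exactly when $PEP\in\CC P$.
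\end{proof}

\section{The Equivariant MacWilliams Constraints}
\label{sec:equivariant}

Now let a group $G$ act unitarily on $V$. The constraints are obtained by
reading the two lemmas block by block.

\subsection{Blocks and matrix-valued enumerators}

Let $\Lin(V)=\bigoplus_\xi W_\xi$ be the isotypic decomposition, and put
$d_\xi=\dim\xi$. Fix unitary $G$-isomorphisms
$W_\xi\cong\xi\otimes\CC^{m_\xi}$ and product orthonormal bases
$E_i^{\xi\alpha}$, where $1\le i\le d_\xi$ and $1\le\alpha\le m_\xi$. For a
triple $a=(\xi,\alpha,\beta)$ and a superoperator $\sS$, set $d_a:=d_\xi$ and
\[
  \sJ_a:=\sum_i\kb{E_i^{\xi\alpha}}{E_i^{\xi\beta}},\qquad
  [\sS]_a:=\ipp{\sJ_a,\sS}=\sum_i\ip{E_i^{\xi\alpha},\sS(E_i^{\xi\beta})}.
\]
For fixed $\xi$ these numbers form an $m_\xi\times m_\xi$ matrix $[\sS]_\xi$,
which is a sum of $d_\xi$ principal submatrices of $\sS$. Two facts follow.
\begin{enumerate}
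\item[(a)] $\sum_\xi\Tr[\sS]_\xi=\Tr\sS$.
\item[(b)] If $\sS\succeq0$, then $[\sS]_\xi\succeq0$, and $[\sS]_\xi=0$ exactly
when $\sS$ annihilates $W_\xi$. Indeed,
$\Tr[\sS]_\xi=\sum_{i,\alpha}\|\sS^{1/2}(E_i^{\xi\alpha})\|^2$.
\end{enumerate}
Define $A_\xi(X):=[\sA_X]_\xi$ and $B_\xi(X):=[\sB_X]_\xi$. Their
$(\alpha,\beta)$ entries are
\[
  \sum_i\Tr\bigl(X^\dagger E_i^{\xi\beta}\bigr)
        \Tr\bigl(X(E_i^{\xi\alpha})^\dagger\bigr)
  \qquad\text{and}\qquad
  \sum_i\Tr\bigl(X^\dagger(E_i^{\xi\alpha})^\dagger XE_i^{\xi\beta}\bigr),
\]
so they are the enumerators of \cite{KT}. We write $\mathrm{vec}(A)$ for the
vector of all entries of all the $A_\xi$, indexed by triples.

\subsection{The MacWilliams transform}

For $a=(\xi,\alpha,\beta)$ and $b=(\rho,\mu,\nu)$, define
\begin{equation}\label{eq:M}
  M_{ba}:=\frac{[\Rea\sJ_a]_b}{d_a}
  =\frac1{d_\xi}\sum_{i,j}\Tr\Bigl((E_i^{\xi\beta})^\dagger
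     (E_j^{\rho\mu})^\dagger E_i^{\xi\alpha}E_j^{\rho\nu}\Bigr),
  \qquad D:=\operatorname{diag}(d_a).
\end{equation}
The trace formula shows that $M$ is the transform of \cite{KT}.

\begin{proposition}[MacWilliams identity]\label{prop:mw}
Every superoperator satisfies $[\Rea\sS]_b=\sum_aM_{ba}[\sS]_a$. In particular,
$\mathrm{vec}(B(X))=M\,\mathrm{vec}(A(X))$ for all $X\in\Lin(V)$. The matrix
$U=D^{-1/2}MD^{1/2}$ is unitary and Hermitian, so $MDM^\dagger=D$ and $M^2=I$.
\end{proposition}

\begin{proof}
By Schur's lemma, the $\sJ_a$ form an orthogonal basis of $\End_G(\Lin(V))$,
with squared norms $d_a$. The orthogonal projection of $\sS$ onto this space
therefore has coordinates $[\sS]_a$ in the basis $\sJ_a/d_a$. By
Lemma~\ref{lem:R}, $\Rea$ is self-adjoint and preserves the space, so it
commutes with the projection. By \eqref{eq:M}, the restriction of $\Rea$ has
matrix $M$ in the basis $\sJ_a/d_a$, which proves the identity. In the
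orthonormal basis $\sJ_a/\sqrt{d_a}$ the same restriction has matrix $U$.
\end{proof}

\subsection{Semidefinite feasibility}

\begin{theorem}\label{thm:sdp}
Let $V$ be an $N$-dimensional unitary representation of a group $G$, and let
$\Code\subseteq V$ be a $K$-dimensional code with projector $P$. The Hermitian
matrices $A_\xi=A_\xi(P)$ and $B_\xi=B_\xi(P)$ satisfy
\begin{gather}
  A_\xi\succeq0,\qquad B_\xi\succeq0,\qquad A_\xi\preceq KB_\xi
  \qquad\text{for all }\xi,\label{eq:sdp1}\\
  \sum_\xi\Tr A_\xi=K,\qquad\sum_\xi\Tr B_\xi=K^2,\qquad
  \mathrm{vec}(B)=M\,\mathrm{vec}(A).\label{eq:sdp2}
\end{gather}
Moreover, $A_\xi=KB_\xi$ if and only if $\Code$ detects $W_\xi$. If $V$ is
irreducible, then on the trivial sector
\begin{equation}\label{eq:sdp3}
  A_{\mathbf1}=K^2/N,\qquad B_{\mathbf1}=K/N .
\end{equation}
\end{theorem}

\begin{proof}
We have $KB_\xi-A_\xi=K[\sQ]_\xi$. Applying (b) to the three projectors of
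Lemma~\ref{lem:nested} gives \eqref{eq:sdp1} and the detection criterion.
Fact (a), equation \eqref{eq:traces} and Proposition~\ref{prop:mw} give
\eqref{eq:sdp2}. For irreducible $V$, the sector $W_{\mathbf1}$ is spanned by
the unit vector $I/\sqrt N$, which gives \eqref{eq:sdp3}.
\end{proof}

A subspace of a code detects everything that the code detects. Consequently, if
this system together with $A_\xi=KB_\xi$ on a prescribed set of sectors is
infeasible for some positive integer $K$, then every code detecting those
sectors has dimension less than $K$.

\section{The Sharp Bound for Intrinsic Codes in $(2,2)$}
\label{sec:22}

This section uses nothing from the preceding two except the definition of
detection. We work with $G=\SU(q)$, $q\ge2$, since the general case is no
longer than the case $q=3$.

\subsection{The polynomial model}

We use the standard Fock, or Schwinger boson, model. Give
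$\CC[z_1,\dots,z_q,w_1,\dots,w_q]$ the inner product in which distinct monomials
are orthogonal and $\|z^aw^b\|^2=\prod_ia_i!\,b_i!$. The derivatives
$\partial_i=\partial/\partial z_i$ and $\partial_i'=\partial/\partial w_i$ are
adjoint to multiplication by $z_i$ and $w_i$. For $f,g$ homogeneous of degree
$p$ in $z$, Euler's identity reads
\begin{equation}\label{eq:euler}
  \sum_i\ip{\partial_if,\partial_ig}=p\,\ip{f,g}.
\end{equation}

Let $\SU(q)$ act on the span of the $z_i$ by the defining representation and on
the span of the $w_i$ by its conjugate. The induced action on polynomials is
unitary. Put
\[
  \Delta:=\sum_i\partial_i\partial_i',\qquad
  H_{p,r}:=\{f\text{ of bidegree }(p,r)\text{ in }(z,w):\ \Delta f=0\}.
\]
The adjoint of $\Delta$ is multiplication by the invariant $\sum_iz_iw_i$, which
is injective. Hence $\Delta$ is equivariant and maps bidegree $(p,r)$ onto
bidegree $(p-1,r-1)$. For $q=3$, the space $H_{p,r}$ is the irreducible
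representation of highest weight $(p,r)$ \cite[\S13.2]{FH}, and
\begin{equation}\label{eq:dims}
  \dim H_{2,2}=6\cdot6-3\cdot3=27,\qquad\dim H_{1,2}=3\cdot6-3=15 .
\end{equation}

On $V=H_{p,r}$, define operators $F_{ij}$ by
\[
  \ip{f,F_{ij}g}=\ip{\partial_if,\partial_jg}.
\]
For $x\in\Lin(\CC^q)$, the operator $F(x):=\sum x_{ij}F_{ij}$ is the compression
to $V$ of the derivation $\sum x_{ij}z_i\partial_j$. Thus $F$ is equivariant,
and $F(I)=pI$. Since $\Lin(\CC^q)=\CC I\oplus\Ad$, every $F_{ij}$ lies in
$\CC I\oplus W_{\Ad}$.

\subsection{The upper bound}

\begin{theorem}\label{thm:bound}
Let $q\ge2$, $p\ge2$ and $r\ge0$. If a $K$-dimensional code
$\Code\subseteq H_{p,r}$ detects all the $F_{ij}$, in particular if it detects
$W_{\Ad}$, then
\[
  K\le\frac1q\dim H_{p-1,r}.
\]
\end{theorem}

\begin{proof}
Detection says that $\ip{\partial_if,\partial_jg}=c_{ij}\ip{f,g}$ for all
$f,g\in\Code$. The matrix $(c_{ij})$ is a Gram matrix, and it has trace $p$ by
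\eqref{eq:euler}. After moving $\Code$ by an element of $\SU(q)$, we may assume
that it is diagonal, with largest entry $c_{11}>0$.

Let $f_1,\dots,f_K$ be an orthonormal basis of $\Code$. The vectors
$\partial_if_k$ lie in $H:=H_{p-1,r}$, because $\partial_i$ commutes with
$\Delta$. They are pairwise orthogonal, with squared norms at most $c_{11}$.
Therefore
\begin{equation}\label{eq:bessel}
  \sum_{i,k}\kb{\partial_if_k}{\partial_if_k}\preceq c_{11}I_H .
\end{equation}

Let $n_j\succeq0$ be the operator on $H$ with quadratic form
$h\mapsto\|\partial_jh\|^2$. The $n_j$ sum to $(p-1)I_H$ by \eqref{eq:euler}.
They are conjugate to one another under simultaneous permutations of the indices
of $z$ and $w$. Hence $\Tr n_1=(p-1)\dim H/q$.

Now apply \eqref{eq:euler} to $\partial_1f_k$, exchange the two derivatives, and
take the trace of \eqref{eq:bessel} against $n_1$:
\[
  (p-1)Kc_{11}
  =\sum_{i,k}\|\partial_i\partial_1f_k\|^2
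  =\sum_{i,k}\|\partial_1\partial_if_k\|^2
  \le c_{11}\Tr n_1
  =(p-1)\,c_{11}\,\frac{\dim H}{q}.
\]
Dividing by $(p-1)c_{11}>0$ finishes the proof.
\end{proof}

\subsection{Attainment by a constituent of $3.A_6$}

The center of $3.A_6\subset\SU(3)$ acts trivially on $V=H_{2,2}$ and on $\Ad$,
so both are representations of $A_6$. Let $\chi$ be either of the two
irreducible characters of $A_6$ of degree $5$. The entries above the lower rule
in the following table are standard data from the character table of $3.A_6$
\cite{Atlas}. Here $\omega=e^{2\pi\mathrm i/3}$, the eigenvalues on $\CC^3$ are
given up to a common factor, and the two classes of order $3$ are ordered
according to the choice of $\chi$. The remaining elements have order $5$, and
$\chi$ vanishes on them.
\[
\begin{array}{l|ccccc}
\text{order in }A_6&1&2&3&3&4\\ \hline
\text{class size}&1&45&40&40&90\\
\text{eigenvalues}&(1,1,1)&(1,-1,-1)&(1,\omega,\omega^2)&(1,\omega,\omega^2)
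 &(1,\mathrm i,-\mathrm i)\\
\chi&5&1&2&-1&-1\\ \hline
\chi_{\Ad}&8&0&-1&-1&0\\
\chi_V&27&3&0&0&-1
\end{array}
\]
The last two rows follow from $\chi_{\Ad}(u)=|\Tr u|^2-1$ and
$\chi_V(u)=|\Tr\Sym^2u|^2-|\Tr u|^2$.

\begin{theorem}\label{thm:five}
A code in the $\SU(3)$ representation $V=(2,2)$ that detects $W_{\Ad}$ has
dimension at most $5$. Each $5$-dimensional irreducible representation of $A_6$
occurs exactly once in the restriction of $V$ to $3.A_6$, and it is a code
attaining the bound.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:bound} and \eqref{eq:dims} give $K\le15/3=5$. From the table,
\[
  \ip{\chi,\chi_V}=\frac{135+135+90}{360}=1,\qquad
  \ip{\chi\overline\chi,\chi_{\Ad}}=\frac{200-160-40}{360}=0 .
\]
By the first equality, $V$ contains a unique subrepresentation $\Code$ with
character $\chi$. By the second, the $A_6$-equivariant map
$W_{\Ad}\to\Lin(\Code)$, $E\mapsto PEP$, is zero. So $\Code$ detects $W_{\Ad}$.
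\end{proof}

\begin{remark}[Four qutrits]
Identify $V$ with the traceless tensors in
$(\CC^3)^{\otimes2}\otimes(\overline{\CC^3})^{\otimes2}$ that are symmetric in
each pair of factors. By equivariance, one-site operators compress into
$\CC I\oplus W_{\Ad}$, so these codes detect all one-site errors. The operator
$F_{ij}/2$ is the compression of $e_{ij}$ acting on the first site. Hence
$K\le5$ already holds for codes in $V$ that correct the erasure of that one
qutrit.
\end{remark}

\appendices

\section{Explicit Codewords in $(2,2)$}

Neither appendix is needed for the results above. This one gives a second
proof that the value $5$ is attained, without character tables. Throughout,
$q=3$ and $V=H_{2,2}$. Define $F'_{ij}$ by
$\ip{f,F'_{ij}g}=\ip{\partial'_jf,\partial'_ig}$. Like $F$, the map
$F'(x):=\sum x_{ij}F'_{ij}$ is equivariant.

\begin{lemma}\label{lem:span}
The operators $F_{ij}$ and $F'_{ij}$ span $\CC I\oplus W_{\Ad}$.
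\end{lemma}

\begin{proof}
Pieri's rule \cite[\S15.3]{FH} gives
$\CC^3\otimes V\cong(3,2)\oplus(1,3)\oplus(2,1)$. Hence
$\Hom_G(\Lin(\CC^3),\Lin(V))\cong\End_G(\CC^3\otimes V)$ has dimension $3$. The
maps $x\mapsto\Tr(x)I$, $F$ and $F'$ are independent, since their expectations
in the unit vector $z_1^2w_2^2/2$ are $\Tr x$, $2x_{11}$ and $2x_{22}$. So they
form a basis, and their images together span $\CC I\oplus W_{\Ad}$. The first
image lies in the second.
\end{proof}

Let $\lambda=\frac12+\frac{\sqrt{15}}6\mathrm i$, so that
$\lambda+\bar\lambda=1$ and $|\lambda|^2=\frac23$. Put $t_i=z_iw_i$. With
$(i,j,k)$ running over the cyclic permutations of $(1,2,3)$, define
\begin{align*}
 f_k&=\lambda(z_1^2+z_2^2+z_3^2)w_iw_j+\bar\lambda(w_1^2+w_2^2+w_3^2)z_iz_j
      -2t_k(z_iw_j+z_jw_i),\\
 g&=\sum_{(i,j,k)}\bigl(z_k^2(w_i^2+w_j^2)+2t_it_j-t_k^2\bigr),\qquad
 h=\sum_{(i,j,k)}z_k^2(w_i^2-w_j^2).
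\end{align*}

\begin{proposition}
The polynomials $f_1,f_2,f_3,g,h$ span a $5$-dimensional code in $H_{2,2}$ that
detects $W_{\Ad}$.
\end{proposition}

\begin{proof}
We have $\Delta f_k=2(\lambda+\bar\lambda-1)(z_iw_j+z_jw_i)=0$. Also
$\Delta g=\Delta h=0$, because $\Delta(z_k^2w_i^2)=\Delta(z_k^2w_j^2)=0$,
$\Delta(t_it_j)=t_i+t_j$ and $\Delta(t_k^2)=4t_k$.

The fifteen $z$-derivatives fall into four groups, supported on disjoint sets of
monomials. The first group consists of
$\partial_kf_k=2(\lambda v_k-v_i-v_j)$, where the $v_k=z_kw_iw_j$ are
orthonormal. These three vectors have squared norm $32/3$ and mutual inner
products $4(1-\lambda-\bar\lambda)=0$. There is one further group for each $k$,
with the following coefficients.
\[
\begin{array}{c|ccccc|c}
 &z_kw_i^2&z_kw_j^2&z_kw_k^2&t_iw_k&t_jw_k&\text{squared norm}\\ \hline
\partial_if_j&\bar\lambda&\bar\lambda&\bar\lambda&2\lambda&-2&32/3\\
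\partial_jf_i&\bar\lambda&\bar\lambda&\bar\lambda&-2&2\lambda&32/3\\
\partial_kg&2&2&-2&2&2&32\\
\partial_kh&2&-2&0&0&0&16
\end{array}
\]
The five monomials have squared norms $2,2,2,1,1$. The first two rows have inner
product $6|\lambda|^2-4(\lambda+\bar\lambda)=0$. Each has inner product
$4(\lambda+\bar\lambda-1)=0$ with the third. The fourth row is orthogonal to the
others because their first two entries agree.

So the fifteen derivatives are nonzero and pairwise orthogonal, and the three
derivatives of any one polynomial have equal norms. By \eqref{eq:euler}, the
five polynomials are orthogonal, and
$\ip{\partial_a\phi,\partial_b\psi}=\frac23\delta_{ab}\ip{\phi,\psi}$ for
$\phi,\psi$ in their span. The antiunitary map that exchanges $z$ with $w$ and
conjugates coefficients fixes $f_k$ and $g$ and negates $h$. Hence the same
identity holds for the $w$-derivatives. Lemma~\ref{lem:span} completes the
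proof.
\end{proof}

\section{A Closed-Form Dual Certificate for $(2,2)$}

The certificate in \cite{KT} also shows that the semidefinite relaxation itself
excludes $K>5$. This too can be proved without computing $M$. Keep $q=3$ and
$V=H_{2,2}$, and put
\[
  \sT:=FF^\dagger=\sum_{i,j}\kb{F_{ij}}{F_{ij}} .
\]

\begin{proposition}
We have $5\,\Rea\sT-\sT\succeq0$. Consequently, the system
\eqref{eq:sdp1}--\eqref{eq:sdp3} together with $A_{\Ad}=KB_{\Ad}$ has no solution
for any real $K>5$.
\end{proposition}

\begin{proof}
The polynomials of bidegree $(1,2)$ form the space
$\CC^3\otimes\Sym^2\overline{\CC^3}$, on which $z_i\partial_j=e_{ij}\otimes I$.
Let $\Pi$ be its orthogonal projector onto $H_{1,2}$, and let $\Tr_2$ be the
partial trace over the second factor. By Schur's lemma and \eqref{eq:dims},
$\Tr_2\Pi=5I$.

Regard $\partial_k$ as a map from $V$ to this space. Then
$F_{ij}=\partial_i^\dagger\partial_j$, and \eqref{eq:euler} gives
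$F_{ij}=\sum_k\partial_k^\dagger(e_{ij}\otimes I)\partial_k$. For $X\in\Lin(V)$
put $Y=\sum_k\partial_kX\partial_k^\dagger$ and $y=\Tr_2Y$. The two expressions
for $F_{ij}$ give, respectively,
\[
  \ip{X,(\Rea\sT)(X)}=\sum_{i,j}\Tr(X^\dagger F_{ij}XF_{ij}^\dagger)=\|Y\|^2,
  \qquad
  \ip{X,\sT(X)}=\sum_{i,j}|\ip{F_{ij},X}|^2=\|y\|^2,
\]
in Hilbert--Schmidt norms. Since $Y=Y\Pi$, Cauchy--Schwarz yields
\[
  \|y\|^2=\ip{(y\otimes I)\Pi,Y}\le\|(y\otimes I)\Pi\|\,\|Y\|
  =\sqrt5\,\|y\|\,\|Y\| .
\]
This proves the first claim.

Given a solution with $K>0$, let $\sS=\sum_a\mathrm{vec}(A)_a\,\sJ_a/d_a$. Then
$\sS\succeq0$ and $[\sS]_\xi=A_\xi$, while $[\Rea\sS]_\xi=B_\xi$ by
Proposition~\ref{prop:mw}. The equivariant map $\sT$ is a combination of the
$\sJ_a$ of the trivial and adjoint sectors, and on both of these $A_\xi=KB_\xi$.
Thus $\ipp{\sT,\sS}=K\ipp{\sT,\Rea\sS}$, and
\[
  0\le\ipp{5\,\Rea\sT-\sT,\sS}=\Bigl(\frac5K-1\Bigr)\ipp{\sT,\sS}.
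\]
The last factor is positive, because
$\sS\succeq\frac1{27}A_{\mathbf1}\kb II$ with $A_{\mathbf1}>0$, and
$\ip{I,\sT(I)}=\sum_{i,j}|\Tr F_{ij}|^2>0$. Hence $K\le5$.
\end{proof}

\end{document}
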